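\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\newcommand{\I}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Sharp Bounds for the Partially Randomized Kaczmarz Method\\
in Terms of the Two Smallest Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partially randomized Kaczmarz method, also called the maximal weighted residual method, solves a consistent system $Ax=b$ by projecting onto the farthest hyperplane. Let $A$ have full column rank, let $\lambda=\lambda_{\min}(A^HA)$, and let $w_1\le w_2$ be the two smallest squared row norms. Put $\gamma=\|A\|_F^2-w_1$ and $\xi=\|A\|_F^2-w_2$. The standard convergence factor for the squared error is $(1-\lambda/\gamma)^{\vartheta}(1-\lambda/\xi)^{1-\vartheta}$ with $\vartheta=1$. In [{\sc Y. Jiang, G. Wu, L. Jiang}, arXiv:2011.14693], a two-step argument lowers the exponent to $\vartheta=1/2$. We study how much further one can go. First, we show that the optimal exponent is $1/3$ for complex matrices, and $0$ for real matrices with at least six rows. Second, for matrices with at least six rows, we find the exact worst-case factor as a function of $\lambda$, $\|A\|_F$, $w_1$ and $w_2$ in two regimes: over either field when $\lambda\le w_1$, and over $\mathbb C$ when $w_1=w_2$ and $\kappa^2:=\|A\|_F^2/\lambda\ge3$. Third, among real matrices with a given $\kappa^2\ge3$, the exact worst-case factor is $c^2$, where $c$ is the positive root of $\kappa^2(1-c^2)=2-c$. Each lower bound is given by one explicit matrix and one infinite run, so it applies to analyses over any number of steps.
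\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kac} is a row-action method for the consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m .
\end{equation}
Throughout, $A$ has full column rank $n\ge2$ and no zero row. In the $k$-th iteration one chooses a working row $A_{(i_k)}$ and sets
\begin{equation}\label{iter}
x_{k+1}=x_k+\frac{b_{(i_k)}-A_{(i_k)}x_k}{\|A_{(i_k)}\|^2}\,A_{(i_k)}^H ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We call $w_i=\|A_{(i)}\|^2$ the \emph{weight} of row $i$, number the rows so that $w_1\le w_2\le\dots\le w_m$, and write
\[
\lambda=\lambda_{\min}(A^HA),\qquad W=\|A\|_F^2,\qquad \kappa^2=W/\lambda,\qquad \gamma=W-w_1,\qquad \xi=W-w_2 .
\]

Strohmer and Vershynin \cite{SV} drew the working row at random and obtained the factor $1-\kappa^{-2}$ for the expected squared error. Bai and Wu \cite{BW1,BW2} favored rows with large residuals. The extreme member of their family takes the hyperplane farthest from $x_k$, a rule that goes back to Agmon \cite{Ag} and to Motzkin and Schoenberg \cite{MS}. Its factor is at most $1-\lambda/\gamma$ \cite{BW2,DG}, because the row just used has zero residual. Su et al.\ \cite{SHZX} later proved this factor deterministically for a greedy randomized variant.

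Jiang, Wu and Jiang \cite{JWJ} arrived at the same rule as a limit of residual-weighted sampling (see also \cite{St}), and named it the partially randomized Kaczmarz method (PRK). They observed that the smallest row cannot be used twice in succession. This brings in the second smallest row, and gives the factor
\begin{equation}\label{theta}
\rho_\vartheta=\Big(1-\frac\lambda\gamma\Big)^{\vartheta}\Big(1-\frac\lambda\xi\Big)^{1-\vartheta}
\end{equation}
with $\vartheta=1/2$ in place of $\vartheta=1$. To our knowledge, this is the best available bound in terms of $(\lambda,W,w_1,w_2)$.

Other analyses use more information. Nutini et al.\ \cite{Nut} use an $\infty$-norm analogue of the smallest singular value, and give a multi-step bound based on the orthogonality graph of the rows. Haddock and Ma \cite{HM} use the dynamic range of the residuals. Borodin and Kopeck\'a \cite{BK} study remotest projections onto subspaces, and give a planar example in which the rule alternates between two lines forever. For the cyclic order, tight bounds were recently obtained by Yu and Diakonikolas \cite{YD}.

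However, these results do not say whether $\rho_{1/2}$ can be improved by following three or more steps. The question is sharpened by Yaniv et al.\ \cite{Yan}, who noted that random sampling without immediate repetition already has the factor $1-\lambda/\gamma$, and suggested that the greedy guarantees are not tight. We prove the following upper bounds, each with a matching example.
\begin{itemize}
\item The smallest valid exponent in \eqref{theta} is $1/3$ for complex matrices (Theorems \ref{third} and \ref{thirdsharp}). It is $0$ for real matrices with $m\ge6$ (Theorem \ref{zero}).
\item For $m\ge6$ and $\lambda\le w_1$, the best factor in terms of $(\lambda,W,w_1,w_2)$ is $1-\lambda/\Gamma_*$, where $\Gamma_*$ solves the scalar equation \eqref{Gam} (Theorems \ref{lower} and \ref{upper}). For complex matrices with $m\ge6$ and $w_1=w_2$, we find the best factor for all $\kappa^2\ge3$ (Corollary \ref{equal}).
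\item For real matrices with $\kappa^2\ge3$, the best factor in terms of $\kappa$ is $c^2$, where $c>0$ and $\kappa^2(1-c^2)=2-c$. If also $\lambda\ge4w_2$, knowing $w_1$ and $w_2$ gives no further gain (Theorem \ref{kappa}).
\end{itemize}
The gains over $\rho_{1/2}$ are of lower order for large ill-conditioned systems, and the examples show that this is unavoidable. The earlier proofs apply the inequality $\lambda\|z\|^2\le\|Az\|^2$ to one error vector at a time. To obtain exact factors, we apply it to combinations of consecutive errors.

Section 2 recalls the method and the known bounds. Section 3 determines the optimal exponent over $\mathbb C$. Section 4 gives the exact factors in terms of the two smallest rows. Section 5 treats real systems, and Section 6 concludes.

\section{The partially randomized Kaczmarz method and its known bounds}

Despite its name, the method is deterministic apart from ties.

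\begin{algorithm}\label{alg}
{\bf The partially randomized Kaczmarz method (PRK)} \cite{JWJ}\\
{\bf Input:} $A$, $b$, $x_0$ and the number of iterations $l$;\\
{\bf Output:} $x_l$;\\
{\bf 1.} for $k=0,1,\dots,l-1$ do\\
{\bf 2.} Choose $i_k$ to maximize $|b_{(i)}-A_{(i)}x_k|/\|A_{(i)}\|$ over $1\le i\le m$;\\
{\bf 3.} Compute $x_{k+1}$ from \eqref{iter};\\
{\bf 4.} endfor
\end{algorithm}

Let $x$ solve \eqref{sys}, put $e_k=x_k-x$, and write $A_{(i)}=\sqrt{w_i}\,a_i^H$ with $\|a_i\|=1$. Then $i_k$ maximizes $|a_i^He_k|$, and $e_{k+1}=e_k-(a_{i_k}^He_k)a_{i_k}$. The weights do not affect the iteration. They enter the analysis only through
\begin{equation}\label{test}
\lambda\|z\|^2\le\|Az\|^2=\sum_{i=1}^m w_i|a_i^Hz|^2,\qquad z\in\mathbb C^n .
\end{equation}
Taking $z\perp a_2$ shows that $\lambda\le\xi\le\gamma$. Also $\kappa^2\ge n\ge2$. The known bounds read as follows.

\begin{theorem}[{\cite{BW2,DG} and \cite[Theorem 3.2]{JWJ}}]\label{known}
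For $k\ge1$, Algorithm \ref{alg} satisfies
\[
\|e_{k+1}\|^2\le\Big(1-\frac\lambda\gamma\Big)\|e_k\|^2
\quad\text{and}\quad
\|e_{k+2}\|^2\le\Big(1-\frac\lambda\gamma\Big)\Big(1-\frac\lambda\xi\Big)\|e_k\|^2 .
\]
\end{theorem}

To compare bounds over different numbers of steps, we call $\rho\in[0,1)$ a \emph{convergence factor} for $A$ if
\begin{equation}\label{factor}
\|e_k\|^2\le\rho^{\,k-3}\|e_0\|^2,\qquad k\ge3,
\end{equation}
for every $x_0$ and every way of breaking ties. We say that $\rho$ is \emph{attained} on $A$ if some run with $e_0\ne0$ has $\|e_k\|^2=\rho^k\|e_0\|^2$ for all $k$. In that case no estimate $\|e_k\|^2\le C\tilde\rho^{\,k}$ with $\tilde\rho<\rho$ can hold, whatever the constant $C$. A factor is \emph{optimal} for a class of matrices if it is a convergence factor for all of them and is attained on one of them.

\section{The optimal exponent for complex linear systems}

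In this section, we first introduce a reduction used in all our upper bounds, and deduce the exponent $1/3$. We then construct a cycle of three rows which shows that this exponent cannot be lowered.

\subsection{A three-step bound}

Fix a candidate factor $\rho\in[0,1)$, and put
\[
c=\sqrt\rho,\qquad s=\sqrt{1-\rho},\qquad \Gamma=\lambda/s^2,
\]
so that $\rho=1-\lambda/\Gamma$. Call an index $k\ge1$ \emph{slow} if $\|e_{k+l}\|^2>\rho^l\|e_k\|^2$ for each of $l=1,2,3$. If no index is slow, the run from $e_1$ onward splits into blocks of length $l\le3$, each of which multiplies the squared error by at most $\rho^l$. Since $\|e_k\|$ is nonincreasing, \eqref{factor} follows. Thus it suffices to exclude slow indices.

Suppose that $k$ is slow, so that $e_{k+3}\neq0$. For $j=0,1,2$, define
\[
f_j=\frac{e_{k+j}}{\|e_{k+j}\|},\qquad s_j=\max_i|a_i^Hf_j|,\qquad c_j=\sqrt{1-s_j^2},\qquad T_j=\frac{\lambda}{s_j^2}.
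\]
Then $0<s_j<1$ and $\|e_{k+j+1}\|=c_j\|e_{k+j}\|$. Let $p_j=a_{i_{k+j-1}}$ be the row that produced $e_{k+j}$, and let $\omega_j$ be its weight. After multiplying $p_1$ and $p_2$ by unimodular scalars (signs, in the real case), we have
\begin{equation}\label{geom}
p_j^Hf_j=0,\qquad f_0=c_0f_1+s_0p_1,\qquad f_1=c_1f_2+s_1p_2 .
\end{equation}
Slowness is the first inequality below, and the other two follow in turn from the AM--GM inequality:
\begin{equation}\label{slow}
\prod_{j<l}c_j>c^l,\qquad \sum_{j<l}s_j^2<ls^2,\qquad \prod_{j<l}T_j>\Gamma^l,\qquad l=1,2,3 .
\end{equation}

\begin{lemma}\label{basic}
Let $k$ be slow.
\begin{enumerate}
\item[\rm(i)] Consecutive working rows are distinct, and $T_j\le W-\omega_j$ for $j=0,1,2$.
\item[\rm(ii)] If $T_1<T_0$, then $i_{k-1},i_k,i_{k+1}$ are pairwise distinct.
\item[\rm(iii)] If $\Gamma\ge\xi$, then $i_{k-1}=1$ and $\omega_1,\omega_2\ge w_2$.
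\end{enumerate}
\end{lemma}

\begin{proof}
The row just used has zero residual, while the next working row does not. This and \eqref{test} with $z=f_j$ give (i).

Since $p_0\perp f_0$, Bessel's inequality gives $|p_0^Hf_1|^2\le1-c_0^2=s_0^2$. If $T_1<T_0$, then $|p_2^Hf_1|=s_1>s_0$. Hence $i_{k+1}\ne i_{k-1}$, which proves (ii).

If $\Gamma\ge\xi$, then $W-\omega_0\ge T_0>\xi$, so $\omega_0<w_2$ and $i_{k-1}=1$. Therefore $\omega_1\ge w_2$ and $T_1\le\xi<T_0$. By (ii), $i_{k+1}\ne1$, so $\omega_2\ge w_2$.
\end{proof}

\begin{theorem}\label{third}
For every $A$, the number $\rho_{1/3}=(1-\lambda/\gamma)^{1/3}(1-\lambda/\xi)^{2/3}$ is a convergence factor.
\end{theorem}

\begin{proof}
Since $\rho_{1/3}\ge1-\lambda/\xi$, we have $\Gamma\ge\xi$. At a slow index, Lemma \ref{basic} gives $T_0\le\gamma$ and $T_1,T_2\le\xi$. Hence $(c_0c_1c_2)^2\le\rho_{1/3}^3$, contrary to \eqref{slow}.
\end{proof}

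\subsection{A cycle of three rows}

Near equality in Theorem \ref{third} requires that the smallest row be used in every third step, and that the nonzero normalized residuals have nearly equal moduli at all times. Complex phases make this possible.

\begin{theorem}\label{thirdsharp}
For every $0\le\vartheta<1/3$, there are a matrix $A\in\mathbb C^{15\times4}$ and a run of Algorithm \ref{alg} with $\lim_{k\to\infty}\|e_k\|^{2/k}>\rho_\vartheta$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/3-\vartheta$. Choose $0<\nu<\sqrt3/2$ so that $\zeta=\frac12-\I\nu$ satisfies $0<2(1-|\zeta|^2)<\varepsilon$. Indices $j$ are taken modulo $3$, and all asymptotics refer to $W\to\infty$.

\emph{The error directions.} Put $(\omega_0,\omega_1,\omega_2)=(1,2,2)$, $s_j=\sqrt{5/(W-\omega_j-\varepsilon)}$ and $c_j=(1-s_j^2)^{1/2}$. Let $F$ be the Hermitian $3\times3$ matrix with unit diagonal and
\[
F_{j,j+1}=c_j\exp\Big(\frac{\I\nu\omega_{j+2}}W\Big)=1-\frac5{2W}+\frac{\I\nu\omega_{j+2}}W+O(W^{-2}).
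\]
Since $\omega_0+\omega_1+\omega_2=5$,
\begin{equation}\label{schur}
F_{j,j+2}-F_{j,j+1}F_{j+1,j+2}=5\zeta/W+O(W^{-2}).
\end{equation}
The Schur complement of the entry $F_{11}$ has diagonal $s_0^2,s_1^2$. By \eqref{schur}, its determinant is $25(1-|\zeta|^2+o(1))/W^2$. Hence $F$ is positive definite for large $W$, and $\det F$ has exact order $W^{-2}$. As $F$ is within $O(1/W)$ of the all-ones matrix, one eigenvalue tends to $3$ and the other two are $O(1/W)$. It follows that $\|F^{-1}\|=O(W)$. Choose $f_0,f_1,f_2\in\mathbb C^4$ with $f_j^Hf_l=F_{jl}$. Let $V$ be their span, and let $q$ be a unit vector orthogonal to $V$.

\emph{The rows.} Three rows are given by the unit vectors $p_{j+1}=(f_j-F_{j+1,j}f_{j+1})/s_j$, with weights $\omega_{j+1}$. By \eqref{schur},
\begin{equation}\label{light}
p_{j+1}^Hf_j=s_j,\qquad p_{j+1}^Hf_{j+1}=0,\qquad p_{j+1}^Hf_{j+2}=(\zeta+o(1))s_{j+2}.
\end{equation}
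Define a small angle $\phi>0$ by $\frac23(1-\cos\phi)(W-5)=\varepsilon$. Consider the six vectors $X\in\mathbb C^3$ obtained from $(1,1,1)$ by replacing one entry with $e^{\pm\I\phi}$. For each of them, let $h\in V$ be defined by $h^Hf_j=s_jX_j$, $j=0,1,2$. The inner products of $h-s_0f_0$ with the $f_j$ are $o(W^{-1/2})$. Since $\|F^{-1}\|=O(W)$, this gives $\|h\|\to0$. The remaining twelve rows are given by the unit vectors $h\pm(1-\|h\|^2)^{1/2}q$, each with weight $(W-5)/12$. Thus $\|A\|_F^2=W$, $w_1=1$ and $w_2=2$.

\emph{The smallest eigenvalue.} Because of the signs $\pm$, the vector $q$ is an eigenvector of $A^HA$, with eigenvalue $(1-o(1))W$. On $V$, consider the matrix $N_{jl}=f_j^H(A^HA-5I)f_l/(s_js_l)$. The last twelve rows contribute $W-5$ to each diagonal entry, and $(W-5)(1+2\cos\phi)/3=W-5-\varepsilon$ to each off-diagonal entry. Using \eqref{light}, we get
\begin{align*}
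N_{jj}&=W-5+\omega_{j+1}+|\zeta|^2\omega_{j+2}-(W-\omega_j-\varepsilon)+o(1)
=\varepsilon-(1-|\zeta|^2)\omega_{j+2}+o(1),\\
N_{j,j+1}&=W-5-\varepsilon+\bar\zeta\omega_{j+2}
-\Big(W-\varepsilon-\frac{\omega_j+\omega_{j+1}}2-\frac52+\I\nu\omega_{j+2}\Big)+o(1)=o(1).
\end{align*}
So $N$ tends to a diagonal matrix with positive diagonal, and $\lambda\ge5$ for large $W$.

\emph{The run.} At $f_j$, all normalized residuals have modulus at most $s_j$, and $p_{j+1}$ achieves this value. The projection maps $f_j$ to $F_{j+1,j}f_{j+1}$. Starting from $e_0=f_0$, we therefore obtain a run with $\lim\|e_k\|^{2/k}=(c_0c_1c_2)^{2/3}$. For fixed $\ell$,
\[
\log\Big(1-\frac5{W-\ell}\Big)=\log\Big(1-\frac5W\Big)-\frac{5\ell}{W^2}+O(W^{-3}).
\]
For the run, the mean value of $\ell$ is $5/3+\varepsilon$. The bound $\rho_\vartheta$ is at most its value at $\lambda=5$, for which the weighted mean of $\ell$ is $2-\vartheta$. Since $5/3+\varepsilon<2-\vartheta$, the claim holds for large $W$.
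\end{proof}

\section{Exact convergence factors in terms of the two smallest rows}

We now allow factors that are not of the form \eqref{theta}. Put $R=W-w_1-w_2$. In this section $m\ge6$, so that $R\ge4w_2$. The answer changes at the threshold
\[
\lambda_0=\xi-\frac{R^2}{\xi}=w_1\Big(1+\frac R\xi\Big),\qquad \tfrac95w_1\le\lambda_0<2w_1 .
\]
For $\lambda\le\lambda_0$, let $\Gamma_*$ be the root in $(R,\xi]$ of
\begin{equation}\label{Gam}
\sqrt{\Gamma(\Gamma-\lambda)}=R+\sqrt{(\gamma-\Gamma)(\xi-\Gamma)} .
\end{equation}
The root exists and is unique. Indeed, the left side minus the right side is increasing on $[R,\xi]$, is negative at $R$, and is nonnegative at $\xi$. Moreover, $\Gamma_*=\xi$ exactly when $\lambda=\lambda_0$.

\subsection{A cycle of two rows}

As in the planar example of \cite{BK}, we let the method alternate between two rows. We add a third dimension so that the unused rows can have residuals as large as the selection rule permits.

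\begin{lemma}\label{two}
Let $0<c<1$, $s=\sqrt{1-c^2}$, $1/(2c)\le\chi\le1$ and $\mu_1,\mu_2,\mu>0$. There is a matrix $A\in\mathbb C^{6\times3}$, real if $\chi=1$, with weights $\mu_1,\mu_2,\frac\mu4,\frac\mu4,\frac\mu4,\frac\mu4$, on which $c^2$ is attained. For every real $t$, the matrix $A^HA-tI$ is congruent to
\begin{equation}\label{block}
\begin{pmatrix}
(\mu+\mu_2)s^2-t&\mu\chi s^2-tc&0\\
\mu\chi s^2-tc&(\mu+\mu_1)s^2-t&0\\
0&0&\mu(2c\chi-1)-t
\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Take unit vectors $f,f',q\in\mathbb R^3$ with $f^Tf'=c$ and $q\perp f,f'$. We specify each row by the triple $(a^Hf,a^Hf',a^Hq)$. The rows of weights $\mu_1$ and $\mu_2$ are $(0,s,0)$ and $(s,0,0)$. The other four are
\[
\big(s,\ s(\chi\pm\I\sqrt{1-\chi^2}),\ \pm\sqrt{2c\chi-1}\big),
\]
with independent signs. A vector with triple $(y,y',y'')$ has squared norm $(|y|^2+|y'|^2-2c\re\bar yy')/s^2+|y''|^2$, so all six are unit vectors. The second row has a largest residual at $f$, and the projection maps $f$ to $cf'$. Likewise, the first row has a largest residual at $f'$, and maps it to $cf$. Finally, \eqref{block} is the matrix of the form $z^H(A^HA-tI)z$ in the basis $f,f',q$.
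\end{proof}

\begin{theorem}\label{lower}
Prescribe $0<w_1\le w_2$, $R\ge4w_2$ and $\lambda>0$, and let $W=R+w_1+w_2$.
\begin{enumerate}
\item[\rm(i)] If $\lambda\le\lambda_0$, then $1-\lambda/\Gamma_*$ is attained on a real $6\times3$ matrix with these data.
\item[\rm(ii)] If $\lambda_0\le\lambda\le(R+2w_1)/3$, then $1-\lambda/\xi$ is attained on a complex $6\times3$ matrix with these data.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma \ref{two} with $(\mu_1,\mu_2,\mu)=(w_1,w_2,R)$. It suffices to show that \eqref{block} is positive semidefinite and singular at $t=\lambda$. Nonnegativity of its last entry also ensures that $2c\chi>1$.

(i) Take $s^2=\lambda/\Gamma_*$ and $\chi=1$. The first two diagonal entries are $s^2(\gamma-\Gamma_*)\ge0$ and $s^2(\xi-\Gamma_*)\ge0$, and the off-diagonal entry is $s^2(R-c\Gamma_*)$. Since $c\Gamma_*=\sqrt{\Gamma_*(\Gamma_*-\lambda)}$, the leading $2\times2$ block is singular by \eqref{Gam}. Also $c\ge R/\Gamma_*\ge R/\xi\ge4/5$, so $R(2c-1)\ge12w_2/5>\lambda$.

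(ii) Take $s^2=\lambda/\xi$ and $\chi=c\xi/R$. Then $\chi\le1$ because $\lambda\ge\lambda_0$. The matrix \eqref{block} is diagonal, with entries $s^2(\gamma-\xi)$, $0$ and $R+2w_1-3\lambda$.
\end{proof}

\subsection{The matching upper bound}

The next theorem shows that, in the stated range, no other run in any dimension is asymptotically slower than this alternation.

\begin{theorem}\label{upper}
Let $A$ be real or complex, with $m\ge6$ and $\lambda\le\lambda_0$. Suppose that $\lambda\le w_2$ or $w_1=w_2$. Then $1-\lambda/\Gamma_*$ is a convergence factor for $A$. It is optimal, over either field, among such matrices with the same $(\lambda,W,w_1,w_2)$. In particular, this holds whenever $m\ge6$ and $\lambda\le w_1$.
\end{theorem}

\begin{proof}
In view of Theorem \ref{lower}(i), we only need the upper bound. Let $\Gamma=\Gamma_*$, and suppose that $k$ is slow.

\emph{Two consecutive errors.} Take $z=y_0f_0/s_0+y_1f_1/s_1$ with $y_0,y_1>0$. Then $|p_0^Hz|\le y_1$, $|p_1^Hz|=y_0$, and $|a_i^Hz|\le y_0+y_1$ for all $i$. Put $D_j=W-\omega_j-T_j\ge0$. Since $W-\omega_0-\omega_1\le R$, inequality \eqref{test} gives
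\[
D_0y_0^2+D_1y_1^2+2\big(R-c_0\sqrt{T_0T_1}\big)y_0y_1\ge0 .
\]
Dividing by $y_0y_1$ and taking the infimum yields $c_0\sqrt{T_0T_1}\le R+\sqrt{D_0D_1}$. By \eqref{slow}, the left side exceeds $c\Gamma=\sqrt{\Gamma(\Gamma-\lambda)}$. So \eqref{Gam} implies
\begin{equation}\label{DD}
D_0D_1>(\gamma-\Gamma)(\xi-\Gamma).
\end{equation}
Let $d=T_0-\Gamma>0$. From $T_0T_1>\Gamma^2$ we get $T_0+T_1>2\Gamma$, that is, $T_1>\Gamma-d$. If $\omega_0\ge w_2$, then
\[
D_0D_1\le(\xi-\Gamma-d)(\gamma-\Gamma+d)=(\gamma-\Gamma)(\xi-\Gamma)-d(\gamma-\xi)-d^2,
\]
which contradicts \eqref{DD}. This completes the proof when $w_1=w_2$.

In the remaining case, $\lambda\le w_2$ and $i_{k-1}=1$. Then $D_0\le\gamma-\Gamma$ and $D_1\le\xi-T_1$, so \eqref{DD} forces $T_1<\Gamma<T_0$. By Lemma \ref{basic}(ii), the three working rows are distinct, and $\omega_1,\omega_2\ge w_2$.

\emph{Three consecutive errors.} Take $z=f_0/s_0+f_1/s_1+f_2/s_2$, and put $u=p_1^Hf_2/s_2$, so that $|u|\le1$. We have $|a_i^Hz|\le3$ for all $i$. In addition, $|p_0^Hz|\le2$, $|p_2^Hz|\le2$ and $|p_1^Hz|^2=|1+u|^2\le2+2\re u$. Hence
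\[
\|Az\|^2\le9W-5w_1-10w_2-2w_2(1-\re u)\le9R+3w_1-2\lambda(1-\re u).
\]
On the other hand, $f_0^Hf_2=c_0c_1+s_0s_2u$ by \eqref{geom}. The AM--GM inequality and \eqref{slow} give
\begin{align*}
\lambda\|z\|^2&=T_0+T_1+T_2+2\lambda\Big(\frac{c_0}{s_0s_1}+\frac{c_1}{s_1s_2}+\frac{c_0c_1}{s_0s_2}\Big)+2\lambda\re u\\
&>3\Gamma+6\Gamma c^{4/3}+2\lambda\re u .
\end{align*}
Now $s^2=\lambda/\Gamma<2w_1/R\le1/2$. By concavity, $(1-t)^{2/3}\ge1-3t/4$ on $[0,1/2]$, since this holds at both endpoints. Thus $6\Gamma c^{4/3}\ge6\Gamma-9\lambda/2$, and \eqref{test} yields
\begin{equation}\label{small}
\Gamma-R<\frac{w_1}3+\frac{5\lambda}{18}.
\end{equation}
But \eqref{Gam} gives $\Gamma-\lambda/2\ge R+(\xi-\Gamma)$, that is, $\Gamma-R\ge w_1/2+\lambda/4$. Together with \eqref{small}, this implies $\lambda>6w_1$, contrary to $\lambda\le\lambda_0$.
\end{proof}

When $w_1=w_2=w$, equation \eqref{Gam} becomes $(1+c)\Gamma_*=2W-3w$. Since $\Gamma_*=\lambda/(1-c^2)$, we get $c=1-\lambda/(2W-3w)$. Combining Theorems \ref{third}, \ref{lower} and \ref{upper}, we obtain the following result.

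\begin{corollary}\label{equal}
Let $W\ge6w>0$ and $0<\lambda\le W/3$. Among complex matrices with $m\ge6$, $w_1=w_2=w$ and these values of $W$ and $\lambda$, the optimal factor is
\[
\Big(1-\frac{\lambda}{2W-3w}\Big)^2\quad\text{if }\lambda\le\lambda_0=\frac{w(2W-3w)}{W-w},
\qquad\text{and}\qquad
1-\frac\lambda{W-w}\quad\text{if }\lambda\ge\lambda_0 .
\]
\end{corollary}

\begin{remark}
For complex matrices with $m\ge6$ and $\kappa^2\ge3$, the factor $\rho_{1/2}$ of \cite{JWJ} is therefore optimal for given data if and only if $w_1=w_2$ and $\lambda\ge\lambda_0$. In that case it equals the older factor $1-\lambda/\gamma$.
\end{remark}

\begin{remark}
A square matrix satisfies $\lambda=\lambda_{\min}(AA^H)\le w_1$. So the upper bound of Theorem \ref{upper} applies to every nonsingular system of order at least six, including the ridge regression system in \cite[Section 4]{JWJ}. Our extremal matrices are tall, and we do not claim optimality within the square class.
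\end{remark}

\section{Convergence factors for real linear systems}

The examples in Theorems \ref{thirdsharp} and \ref{lower}(ii) use residuals that rotate while keeping their size relative to the error. A real residual cannot do so, and we show that this leads to better bounds. In this section $A$, $b$ and $x_0$ are real.

\subsection{The exact factor in terms of the scaled condition number}

\begin{lemma}\label{pair}
Let $A$ be real. In the notation of \eqref{geom},
\begin{equation}\label{cot}
\frac{c_0c_1}{s_0s_1}+\frac1{1+c_1}\le\kappa^2-1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=c_0s_1/s_0$ and $\beta=\tau+1-c_1>0$. Define a symmetric matrix $M$ by
\[
a^TMa=u^2+\beta v(v-u),\qquad u=a^Tf_0/s_0,\quad v=a^Tf_1/s_1 .
\]
Using $f_0^Tf_1=c_0$ and $1/s_0^2=1+\tau^2/s_1^2$, we find
\[
\tr M=\frac1{s_0^2}+\frac{\beta(1-\tau)}{s_1^2}=1+\frac{1-c_1+c_1\tau}{s_1^2}=1+\frac1{1+c_1}+\frac{c_0c_1}{s_0s_1}.
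\]
So we must prove that $\tr M\le\kappa^2$. If $\tau\ge1$, the first expression gives $\tr M\le1/s_0^2\le\kappa^2$. If $\tau\le1-c_1$, the second gives $\tr M\le2\le\kappa^2$.

Now let $1-c_1<\tau<1$. Then $\beta<2$, so $M$ is positive semidefinite. We claim that $a^TMa\le1$ for each row $a=a_i$. We have $|u|,|v|\le1$, and after a change of sign we may assume $v\ge0$. If $u\ge v$, then $a^TMa\le u^2\le1$.

Suppose that $u<v$. By \eqref{geom}, $u=\tau v+a^Tp_1$. Since $p_1\perp f_1$, we have $|a^Tp_1|\le r:=(1-s_1^2v^2)^{1/2}$. Thus $u\in[\tau v-r,\,v]$. The function $u^2+\beta v(v-u)$ is convex in $u$, so it is enough to check the endpoints. At $u=v$ its value is $v^2\le1$. At $u=\tau v-r$, expanding and using $r^2=1-s_1^2v^2$ gives
\[
1-u^2-\beta v(v-u)=v\,(\tau+c_1-1)(r-c_1v),
\]
which is nonnegative because $r\ge c_1$. This proves the claim. Consequently,
\[
\lambda\tr M\le\tr(MA^TA)=\sum_iw_i\,a_i^TMa_i\le W .\qedhere
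\]
\end{proof}

\begin{theorem}\label{kappa}
Let $A$ be real, and let
\[
c_\kappa=\frac{1+\sqrt{1+4\kappa^2(\kappa^2-2)}}{2\kappa^2}\in\big[\tfrac12,1\big)
\]
be the positive root of $\kappa^2(1-c^2)=2-c$. Then $c_\kappa^2$ is a convergence factor for $A$. For each $\kappa^2\ge3$, it is optimal among real matrices with that value of $\kappa$. It remains optimal when $(\lambda,W,w_1,w_2)$ are all prescribed, provided that $4w_2\le\lambda\le W/3$.
\end{theorem}

\begin{proof}
Let $c=c_\kappa$. Its equation can be written as $c^2/s^2+1/(1+c)=\kappa^2-1$. Suppose that $k$ is slow. By \eqref{slow}, $c_0c_1/(s_0s_1)>c^2/s^2$. If $c_1\le c$, this contradicts \eqref{cot}. If $c_1>c$, then, as $c_0>c$, the left side of \eqref{cot} exceeds $g(c_1)$, where
\[
g(t)=\frac cs\,\frac t{\sqrt{1-t^2}}+\frac1{1+t}.
\]
On $[c,1)$ we have $g'(t)=\frac cs(1-t^2)^{-3/2}-(1+t)^{-2}\ge\frac12-\frac49>0$. Hence $g(c_1)>g(c)=\kappa^2-1$, again a contradiction.

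Now let $W\ge3\lambda$. Apply Lemma \ref{two} with $\chi=1$, $\mu_1=\mu_2=\lambda/(1+c)$ and $\mu=W-2\mu_1$. From $Ws^2=\lambda(2-c)$ we get $\mu_1s^2=\lambda(1-c)$ and $\mu s^2=\lambda c$. So the leading $2\times2$ block of \eqref{block} vanishes at $t=\lambda$. The eigenvalues of $A^TA$ are therefore $\lambda$, $\lambda$ and $W-2\lambda\ge\lambda$, as required.

If $\lambda\ge4w_2$, then $\mu_1=\mu_2\ge2w_2$ and $\mu/4\ge\lambda/4\ge w_2$. For $j=1,2$, split the row of weight $\mu_j$ into two parallel rows of weights $w_j$ and $\mu_j-w_j$. This changes neither $A^TA$ nor the iterates, and the two smallest weights become $w_1$ and $w_2$.
\end{proof}

\begin{remark}
We have $c_\kappa^2=1-\kappa^{-2}-\frac12\kappa^{-4}+O(\kappa^{-6})$. So no factor $1-C\kappa^{-2}$ with a constant $C>1$ holds for all real matrices. Over $\mathbb C$ even the term $\frac12\kappa^{-4}$ is lost: letting $w\to0$ in Corollary \ref{equal} gives the supremum $1-\kappa^{-2}$ for every $\kappa^2\ge3$. For instance, at $\kappa^2=3$ the worst case is $(7+\sqrt{13})/18\approx0.589$ over $\mathbb R$, while the supremum over $\mathbb C$ is $2/3$.
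\end{remark}

\subsection{The optimal exponent for real matrices}

Finally, we show that $\gamma$ can be removed from \eqref{theta} for real matrices.

\begin{theorem}\label{zero}
If $A$ is real and $m\ge6$, then $\rho_0=1-\lambda/\xi$ is a convergence factor for $A$. No exponent $\vartheta<0$ in \eqref{theta} is valid for all such matrices.
\end{theorem}

\begin{proof}
The second statement follows from Theorem \ref{lower}(i) with $w_1<w_2$ and $\lambda=\lambda_0$.

For the first, scale $A$ so that $w_2=1$. Then $W=\xi+1$ and $\xi\ge4$. The equation for $c_\kappa$ gives $\lambda/(1-c_\kappa^2)=W-\lambda/(1+c_\kappa)$. If $\lambda\ge2$, this is at most $\xi$, so $c_\kappa^2\le\rho_0$ and Theorem \ref{kappa} applies.

Assume now that $\lambda<2$, and that $k$ is slow for $\Gamma=\xi$. By Lemma \ref{basic}(iii), $\omega_1,\omega_2\ge1$. Put $u=p_1^Tf_2/s_2$ and $v=p_2^Tf_0/s_0$, both in $[-1,1]$. By \eqref{geom},
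\[
0=c_1s_2u+s_1\,p_1^Tp_2,\qquad s_0v=c_0s_1+s_0\,p_1^Tp_2 .
\]
Eliminating $p_1^Tp_2$, we obtain
\begin{equation}\label{uv}
v=\tau-\alpha u,\qquad \tau=\frac{c_0s_1}{s_0}=\sqrt{\frac{T_0-\lambda}{T_1}},\qquad \alpha=\frac{c_1s_2}{s_1}=\sqrt{\frac{T_1-\lambda}{T_2}} .
\end{equation}
Write $T_0=\xi+d_0$, $T_1=\xi-d_1$ and $T_2=\xi-d_2$. Applying \eqref{test} to $f_0$ and $f_2$ gives $T_0\le W-\omega_2(1-v^2)$ and $T_2\le W-\omega_2-\omega_1(1-u^2)$. Together with $T_1\le\xi<T_0$, this shows that
\begin{equation}\label{ds}
0<d_0\le v^2\le1,\qquad d_1\ge0,\qquad d_2\ge1-u^2\ge0 .
\end{equation}
The inequality $s_0^2+s_1^2+s_2^2<3s^2$ in \eqref{slow} reads
\begin{equation}\label{budget}
\frac{d_1}{T_1}+\frac{d_2}{T_2}<\frac{d_0}{T_0}.
\end{equation}
As $d_0/T_0\le1/(\xi+1)$, it follows that $d_1,d_2<\xi/(\xi+2)\le\xi/6$. Therefore $u^2>2/(\xi+2)$ and $\alpha^2\ge(T_1-\lambda)/\xi>1/3$. Since $\xi\ge4$,
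\begin{equation}\label{au}
\alpha|u|>\sqrt{\frac2{3(\xi+2)}}\ge\frac4{3\xi},\qquad \tau\ge\sqrt{1-\frac2\xi}\ge1-\frac4{3\xi}.
\end{equation}
In particular $u\ne0$. We distinguish three cases.

If $u<0$, then \eqref{uv} and \eqref{au} give $v>1$, which is impossible.

If $u>0$ and $v\le0$, then $0\le-v\le\alpha-\tau$. By \eqref{budget},
\[
v^2\le\alpha^2-\tau^2\le(\xi-\lambda)\Big(\frac1{T_2}-\frac1\xi\Big)\le\frac{d_2}{T_2}<d_0,
\]
contrary to \eqref{ds}.

If $u>0$ and $v>0$, then $v\ge v^2\ge d_0$ and $\alpha^2(1-u^2)\le\xi d_2/T_2$. Squaring $\tau=v+\alpha u$, and using \eqref{au}, \eqref{budget} and $T_0>\xi$, we get
\[
\tau^2-\alpha^2\ge d_0+\frac{8d_0}{3\xi}-\frac{\xi d_2}{T_2}>\frac{8d_0}{3\xi}+\frac{\xi d_1}{T_1}.
\]
On the other hand, $T_1,T_2\le\xi$ implies
\[
\tau^2-\alpha^2\le\frac{T_0-\lambda}{T_1}-\frac{T_1-\lambda}{\xi}\le\frac{T_0}{T_1}-\frac{T_1}\xi\le\frac{d_0+2d_1}{T_1}.
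\]
The two estimates are incompatible, because $T_1>5\xi/6$ and $\xi\ge4$. Hence there is no slow index.
\end{proof}

\begin{remark}
In our examples, the unused rows tie with the working row. To remove the ties, multiply their components orthogonal to $q$ by $1-\eta$, and restore unit length by enlarging their components along $q$. The iterates and the weights stay the same, and the change in $\lambda$ tends to zero with $\eta$. So no tie-breaking rule permits a better bound that depends continuously on $\lambda$.
\end{remark}

\section{Concluding remarks}

The two-step bound of Jiang, Wu and Jiang can be improved, but only to a limited extent. First, its exponent $1/2$ can be lowered to $1/3$ for complex matrices, and to $0$ for real matrices with at least six rows, and no further. Second, in the ranges of Theorem \ref{upper}, Corollary \ref{equal} and Theorem \ref{kappa}, the worst case is an alternation between two rows in three dimensions, and its factor is known exactly. Any better estimate in these ranges must use more information about the system than $(\lambda,W,w_1,w_2)$.

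We have not determined the optimal factor for every value of these four numbers. The main open case is that of complex matrices with $w_1<w_2$ and $\lambda>\min\{w_2,\lambda_0\}$, where Theorem \ref{thirdsharp} shows that longer cycles matter. For real matrices, a gap remains between the range of Theorem \ref{upper} and $\lambda=4w_2$.

\end{document}
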